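# Technical Report

Claude

*Autonomous unpublished manuscript*

# Final Accuracy of the $(\mu/\mu_I,2\mu)$-ES with Normal Mutation Strength Sampling on the Sphere Function

**Abstract.** A self-adaptive $(\mu/\mu_I,2\mu)$-ES that samples its mutation strengths normally has been observed to stall on the sphere. This report determines how close to the optimizer it gets first. The dimensionality $N$ is large, the population size $\mu\ge N$ is polynomial in $N$, and the learning parameter is $\tau=\sqrt{\beta/N}$. The answer changes abruptly at $\beta=1$. For $\beta<1$, the final distance is doubly exponentially small in $\mu\sqrt N$, and the constant in the exponent is identified. For $\beta=1$ and $\mu=O(N)$, the logarithmic progress divided by $\mu$ converges to a random variable with mean $\pi$. For $\beta>1$, the distance shrinks only by a factor of order $(\mu\sqrt N)^{-1/(\beta-1)}$, with a Weibull limit law. The proofs start from an exact relation between the self-adaptation response and the radial progress.

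## 1 Introduction

Mutative self-adaptation controls the mutation strength $\sigma$ of an Evolution Strategy (ES) by varying it among the offspring. The variation is usually log-normal. Algorithm 1 shows the alternative with normal sampling, which leaves the expected mutation strength unchanged under random selection [Bey01, OB24a]. The objective is the sphere $f(\mathbf y)=\|\mathbf y\|^2$, $\mathbf y\in\mathbb R^N$, and the truncation ratio is $1/2$.

> **Algorithm 1** (one generation of the $(\mu/\mu_I,2\mu)$-$\sigma\mathrm{SA}_N$-ES)
> 1. For $l=1,\dots,2\mu$, draw independent $\eta_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I)$. Set $\xi_l=1+\tau\eta_l$.
> 2. Select the $\mu$ offspring with the smallest $f(\mathbf y+\sigma\xi_l\mathbf z_l)$. Let $\langle\cdot\rangle$ denote the average over them.
> 3. Set $\mathbf y\leftarrow\mathbf y+\sigma\langle\xi\mathbf z\rangle$ and $\sigma\leftarrow\sigma\langle\xi\rangle$.

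The sign of $\sigma$ does not affect the law of the search, so $\sigma$ is identified with $|\sigma|$.

Omeradzic and Beyer [OB24b] study this ES for large populations. Their mean-value analysis, which builds on [Bey01, Mey07], predicts a steady-state mutation strength proportional to $\sqrt{1-N\tau^2}$, and it ceases to be informative at $\tau=1/\sqrt N$. At this same value, with $\mu=10$ and $N=100$, they find that $\sigma$ collapses in 7 of 100 runs before the target is reached. They describe this as an instability for large $\tau$ and small $\mu$.

A mechanism for the collapse is contained in Hansen's analysis of linear functions [Han06]. There, selecting half of the offspring does not favor large mutation strengths, and the behavior is governed by the bias of $\ln\sigma$. For Algorithm 1 this bias is about $-\tau^2/2\mu$. Rigorous Markov chain results on linear convergence [Aug05, TAH23, Gis26] cover the opposite situation, in which $\ln\sigma$ increases on linear functions. Premature convergence has been proved for elitist strategies on other problems [Rud01, HUS26].

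None of these works determines where Algorithm 1 comes to rest. This is the question treated here: *what accuracy is reached before the collapse, and how much does a larger population help?*

In Sec. 2, the result is stated and the one-generation quantities are derived. Slow adaptation ($N\tau^2<1$) is analyzed in Sec. 3 by large deviations. Fast adaptation ($N\tau^2\ge1$) is analyzed in Sec. 4 by a diffusion limit. Section 5 concludes.

## 2 Progress and Self-Adaptation Response on the Sphere

### 2.1 Scale-Invariant Dynamics

Let $R=\|\mathbf y\|$ and $\sigma^*=\sigma N/R$. The following abbreviations are used:

$$\beta=N\tau^2,\quad x=\frac{\sigma^*}{\sqrt N},\quad s=\frac\sigma R=\frac x{\sqrt N},\quad n=\mu N,\quad c=\sqrt{\frac2\pi},\quad \rho=\sqrt{1+(\beta+\tfrac12)x^2}.$$

In each generation, coordinates are chosen such that $\mathbf y=R\mathbf e_1$, and one writes $\mathbf z=(z_1,\mathbf z_\perp)$. The generation multiplies $\sigma$ by $|A|$ and $R$ by $H$, where

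$$A=1+\tau\langle\eta\rangle,\qquad H=\|\mathbf e_1+s\langle\xi\mathbf z\rangle\|.$$

Set $a=\ln|A|$, $h=\ln H$ and $\Delta=a-h$. The new state is $x'=xe^\Delta$, and the states $x_g$, $g=0,1,\dots$, form a Markov chain. Expanding the squared norm shows that the offspring are ranked by

$$F=\xi z_1+xw+\frac s2\xi^2z_1^2,\qquad w=\frac{\xi^2\|\mathbf z_\perp\|^2-N}{2\sqrt N}.\tag{1}$$

Below, $\Phi$ is the standard normal distribution function, $B$ is a standard Brownian motion, and $\Rightarrow$ denotes convergence in distribution.

**Theorem.** *Fix $\beta>0$, $k_0\ge1$ and the initial state $x_0>0$. Let $N\to\infty$ with $N\le\mu\le N^{k_0}$. For large $N$, almost surely $\mathbf y_g$ converges and $R_\infty=\lim R_g>0$. Furthermore:*

**(a)** *If $\beta<1$, then, in probability,*

$$\frac{\ln\ln(R_0/R_\infty)}{\mu\sqrt N}\to I(\beta)=\int_0^\infty\theta(x)\frac{dx}x\in(0,\infty),$$

*where $\theta(x)$ is the positive zero of*

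$$\Lambda_x(\theta)=\tfrac12v\theta^2+2\ln\big(2\Phi(-\theta m/2)\big),\qquad v=\beta+x^2,\quad m=(1-\beta)x/\rho.\tag{2}$$

**(b)** *If $\beta=1$ and $\mu=O(N)$, then*

$$\frac1\mu\ln\frac{R_0}{R_\infty}\Rightarrow\mathcal Y=c\int_0^\infty\frac{e^{B_t-t/2}\,dt}{\big(\int_0^te^{2B_u-u}du\big)^{1/2}},\qquad\text{and}\quad \mathrm E[\mathcal Y]=\pi.$$

**(c)** *If $\beta>1$, then, with $\mathcal E$ a standard exponential variable,*

$$\frac{2c(\beta-1)}\beta\,\mu\sigma_0^*\Big(\frac{R_\infty}{R_0}\Big)^{\beta-1}\Rightarrow\mathcal E.$$

Unless stated otherwise, one-generation estimates are uniform in $0<x\le\bar x$, for an arbitrary fixed $\bar x$. The constants $C,\kappa>0$ do not depend on $N$ and may change from line to line. A term is *negligible* if it is $O(N^{-j})$ for every $j$. The symbol $\tilde O$ hides powers of $\ln N$.

### 2.2 An Exact Relation

The relative radial gain and the self-adaptation response are

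$$\phi=-s\,\mathrm E\langle\xi z_1\rangle,\qquad\psi=\mathrm E[A]-1.$$

Given its own variables, an offspring is selected with a probability $\chi$ that depends only on $\|\mathbf e_1+s\xi\mathbf z\|$. Hence $\mathrm E\langle u\rangle=2\mathrm E[u\chi]$ for every polynomial $u(\eta,\mathbf z)$. This norm is constant along the following vector fields in the variables $(\eta,z_1,\mathbf z_\perp)$:

$$\mathbf b_1=(\xi/\tau,\,-z_1,\,-\mathbf z_\perp),\qquad\mathbf b_2=\big(0,\ s\xi\|\mathbf z_\perp\|^2,\ -(1+s\xi z_1)\mathbf z_\perp\big).$$

The first field rescales $\xi$ against $\mathbf z$. The second rotates the offspring about the optimizer. Gaussian integration by parts gives $\mathrm E[(\mathbf b_i\cdot(\eta,\mathbf z)-\operatorname{div}\mathbf b_i)\chi]=0$, first for smooth functions $\chi$ of the norm, and by approximation for bounded ones. This reads

$$\mathrm E\langle\eta/\tau+\eta^2-\|\mathbf z\|^2+N-1\rangle=0,\qquad\mathrm E\langle(N-1)(1+s\xi z_1)-\|\mathbf z_\perp\|^2\rangle=0.$$

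Subtracting the two equations yields

$$\boxed{\ \psi=-\beta\phi+\tau^2r,\qquad r=\phi+\mathrm E\langle z_1^2-\eta^2\rangle.\ }\tag{3}$$

Relation (3) holds for all $N$, $\mu$, $\tau$ and $\sigma$. The remainder $r$ will turn out to be small. Thus $\sigma$ tends to follow $R^\beta$, and $\sigma^*$ rises for $\beta<1$ and falls for $\beta>1$.

### 2.3 Large Population Limits

Let $L\sqrt\mu$ be the operator norm of the $2\mu\times(N+1)$ matrix with rows $(\eta_l,\mathbf z_l)$. The norm of a standard Gaussian $i\times j$ matrix exceeds $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$ [DS01, Thm. II.13]. Hence, whichever offspring are selected,

$$|\langle\eta\rangle|\le L,\quad\|\langle\mathbf z\rangle\|\le L,\quad\|\langle\eta\mathbf z\rangle\|\le L^2,\qquad\mathrm P(L>3+t)\le e^{-\mu t^2/2}.\tag{4}$$

The event $\mathcal G=\{L\le N^{1/3}\}$ fails with probability at most $\exp(-\kappa\mu N^{2/3})$. On $\mathcal G$ one has $\|\langle\xi\mathbf z\rangle\|\le2L$ and $|a|+|h|\le CL/\sqrt N=O(N^{-1/6})$.

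Any normal density with mean $1$ is less than $1/2$ on $[-\frac12,\frac12]$. For a fixed set of $\mu$ offspring, $A$ is normal with mean $1$. Given the $\eta_l$, so is the first coordinate of $\mathbf e_1+s\langle\xi\mathbf z\rangle$. A union bound over these sets gives, for all $x>0$,

$$\mathrm P(|A|\le t)\le4^\mu t,\qquad\mathrm P(H\le t)\le4^\mu t\qquad(t\le\tfrac12).\tag{5}$$

By (4), (5) and Hölder's inequality, $\mathcal G^c$ contributes negligibly to the first two moments of $a$ and $h$, and to $\mathrm Ee^{a/2}$ and $\mathrm Ee^{\Delta/2}$.

Let $h^-=\max(-h,0)$. By (5), $\mathrm E(h^-)^2\le C\mu^2$ for all $x$. If $H\ge\frac12$, then $|h|\le2s(L+\tau L^2)$. For $x\le\bar x$, (4) gives $\mathrm P(H<\frac12)\le e^{-\kappa\mu/s}$. The Cauchy–Schwarz inequality then yields

$$\mathrm E|h|\le Cs\quad(x\le\bar x),\qquad\mathrm Eh^-\le C\mu\min(x,1)\quad(x>0).\tag{6}$$

Now consider any sequence of states that converges in $[0,\infty]$. The variable $w$ has bounded moments. By the central limit theorem, it converges jointly with $(\eta,z_1)$ to $\sqrt\beta\eta+\zeta/\sqrt2$, with an independent standard normal $\zeta$. Hence $F/\rho$ converges to a standard normal $F_\infty$ that is jointly Gaussian with $(\eta,z_1)$.

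The sample median of $F/\rho$ therefore tends to zero in probability. By the law of large numbers, $\langle u\rangle\to2\mathrm E[u;F_\infty<0]$ for every polynomial $u(\eta,z_1)$. The convergence holds in mean square, because $|\langle u\rangle|\le\mu^{-1}\sum_{l\le2\mu}|u_l|$. Evaluating the Gaussian expectations gives, in mean square and uniformly in all $x>0$,

$$\langle\eta\rangle+\frac{c\sqrt\beta\,x}\rho\to0,\qquad\langle\xi z_1\rangle+\frac c\rho\to0,\qquad\langle z_1^2-\eta^2\rangle\to0.\tag{7}$$

In particular, $\phi=(c+o(1))s/\rho$.

### 2.4 Small Mutation Strengths

The collapse takes place at small $x$, where (7) is too coarse. This subsection proves the estimates

$$r=O(x)+o(1/\mu),\tag{8}$$

$$\operatorname{Var}\langle\eta\rangle=1/\mu+o(x^2+1/\mu),\tag{9}$$

$$r=o(x^2+1/N)\quad\text{if }\beta=1.\tag{10}$$

**A simpler ranking.** Let $\hat\xi$ be $\xi$ clipped to $[\frac12,\frac32]$, and let $\hat F=\hat\xi z_1+xw$. The density of $\hat F$ is at most $1$. Averages under selection by $\hat F$ are written $\langle\cdot\rangle^\wedge$.

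Outside an event of negligible probability, all $|\eta_l|$, $|z_{l1}|$ and $|w_l|$ are at most $\ln^2N$, so that $\hat\xi_l=\xi_l$. By Hoeffding's inequality, one may also assume that the two central order statistics of the $\hat\xi_lz_{l1}$ are within $\mu^{-1/2}\ln N$ of zero. Those of $\hat F$ are then $\tilde O(x+\mu^{-1/2})$.

Suppose that offspring $i$ is selected by $\hat F$ but not by $F$. Then some $j$ is selected by $F$ but not by $\hat F$, and $\hat F_i<\hat F_j\le F_j<F_i$. The median $M_i$ of the other $2\mu-1$ values of $\hat F$ lies in $[\hat F_i,\hat F_j]$. Hence

$$0\le M_i-\hat F_i\le\tfrac s2(\xi_iz_{i1})^2=\tilde O(s).$$

It follows that $\xi_iz_{i1}=\hat F_i-xw_i=\tilde O(x+\mu^{-1/2})$, which improves the bound to $\tilde O(s(x^2+1/\mu))$. Since $M_i$ is independent of $\hat F_i$, the expected fraction of exchanged offspring obeys the same bound, up to a negligible term. For each polynomial $u(\eta,z_1)$, one obtains

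$$\mathrm E|\langle u\rangle-\langle u\rangle^\wedge|+\mathrm E|\langle u\rangle-\langle u\rangle^\wedge|^2=o(x^2+1/\mu).\tag{11}$$

It therefore suffices to work with $\hat F$.

**Smooth representation.** For real $t$ and $x$, define

$$J_u(t,x)=\mathrm E[u;\hat F<t]=\mathrm E\int_{-\infty}^{(t-xw)/\hat\xi}u(\eta,z)\Phi'(z)\,dz.$$

Let $t(b,x)$ solve $J_1(t,x)=\frac12+b$, and set $j_u(b,x)=J_u(t(b,x),x)$. On compact sets, each derivative of $J_u$ is bounded uniformly in $N$, and $\partial_tJ_1\ge\kappa$. For $|b|\le\frac14$ and $|x|\le\bar x$, the quantile $t(b,x)$ is bounded. By the implicit function theorem, the derivatives of $j_u$ up to order three are uniformly bounded there.

Conditioning on the median of the other offspring gives

$$\mathrm E\langle u\rangle^\wedge=2\,\mathrm Ej_u(b,x),\qquad\tfrac12+b\sim\mathrm{Beta}(\mu,\mu).$$

Here $b$ is symmetric, $\mathrm E|b|^i=O(\mu^{-i/2})$, and $|b|>\frac14$ has negligible probability.

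**The remainder.** Take $u=z_1^2-\eta^2$. It is even in $z_1$ and has mean zero, so $j_u(-b,-x)=-j_u(b,x)$. In particular $\mathrm Ej_u(b,0)=0$, and (8) follows from the bound on $\partial_xj_u$.

The second derivatives of the odd function $j_u$ vanish at the origin. Hence

$$\mathrm E\langle u\rangle^\wedge=2x\,\partial_xj_u(0,0)+O(x^3+\mu^{-3/2}),$$

$$2\,\partial_xj_u(0,0)=c\left(\mathrm E\frac{\eta^2w}{\hat\xi}-\frac{\mathrm E[\eta^2/\hat\xi]\ \mathrm E[w/\hat\xi]}{\mathrm E[1/\hat\xi]}\right).$$

For $\beta=1$, one has $\mathrm E[w\mid\eta]/\hat\xi=\eta-\frac\tau2(\eta^2+1)+O(\tau^2)$ in mean square. The bracket is therefore $-2\tau+\tau+O(\tau^2)$. Since $\tau x=s$, this gives

$$r=\phi-cs+O(x/N+x^3)+o(x^2+1/N).$$

Along sequences with $x\to0$, one has $\phi-cs=o(s)$ and $s\le x^2+1/N$, which proves (10). For $x$ bounded away from zero, (10) follows from (7).

**The variance.** Condition on the $(\mu+1)$-th smallest value of $\hat F$, written as $t(b,x)$. Now $\frac12+b\sim\mathrm{Beta}(\mu+1,\mu)$. The selected offspring, taken in random order, are independent with the law conditioned on $\hat F<t(b,x)$. One has

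$$j_\eta(0,0)=0,\qquad j_{\eta^2}(0,0)=\tfrac12,\qquad\partial_bj_\eta(0,0)=\frac{\mathrm E[\eta/\hat\xi]}{\mathrm E[1/\hat\xi]}=O(\tau).$$

The conditional variance of $\langle\eta\rangle^\wedge$ is thus $(1+O(x+|b|))/\mu$. Its conditional mean $j_\eta(b,x)/(\frac12+b)$ has $b$-derivative $O(\tau+x+|b|)$, and hence variance $O((\tau^2+x^2)/\mu+\mu^{-2})$. Together with (11), this proves (9).

### 2.5 Drift and Variance

Let $p=\langle\xi z_1\rangle$ and $q=\|\langle\xi\mathbf z_\perp\rangle\|$. On $\mathcal G$, Taylor expansion gives

$$a=\tau\langle\eta\rangle-\tfrac12\tau^2\langle\eta\rangle^2\big(1+O(N^{-1/6})\big),\qquad h=sp+\tfrac12s^2(q^2-p^2)+O(s^3L^3).\tag{12}$$

By (3), (8) and (9), $\mathrm E\langle\eta\rangle^2=(1+o(1))/\mu+O(x^2)$. Up to negligible terms, one obtains

$$\mathrm Eh=-\phi+O(s^2),\qquad\mathrm Eh^2=O(s^2),\tag{13}$$

$$\mathrm Ea=-\beta\phi-\frac{\beta+o(1)}{2n}+O\Big(\frac xN\Big),\qquad\mathrm Ea^2=\frac{\beta+o(1)}n+O\Big(\frac xN\Big).\tag{14}$$

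By the Cauchy–Schwarz inequality, $\mathrm E\Delta^2$ has the same expansion as $\mathrm Ea^2$. Moreover,

$$\mathrm Ee^{\Delta/2}=1+\tfrac12\mathrm E\Delta+\tfrac{1+o(1)}8\mathrm E\Delta^2+o(1/n),\tag{15}$$

and the same holds with $a$ in place of $\Delta$.

A first consequence is that $\mathrm E|A|^{1/2}\le1-\kappa/n$ for all $x>0$. For $x\le1$, this follows from (14) and (15). For $x\ge1$, it follows from (7) and $|A|^{1/2}\le(1+|A|)/2$. Since $\|\mathbf y_{g+1}-\mathbf y_g\|\le\sigma_g(L+\tau L^2)$, the sequence $\mathbf y_g$ converges almost surely, and

$$\mathrm E\sqrt{\sigma_g}\le\sqrt{\sigma_0}\,e^{-\kappa g/n},\qquad\mathrm E\|\mathbf y_\infty-\mathbf y_g\|^{1/2}\le Cn\sqrt{\sigma_0}\,e^{-\kappa g/n}.\tag{16}$$

For $\beta=1$, the leading terms of $\mathrm E\Delta$ cancel. Assume $\mu=O(N)$ in this case, and set $D=\langle\eta\rangle-xp$. Then (12) becomes

$$\Delta=\tau D-\tfrac12\tau^2\big(D^2+2xpD+x^2q^2\big)+O\big(N^{-1/6}\tau^2\langle\eta\rangle^2+s^3L^3\big).$$

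By (3), $\mathrm ED=\tau r$. By (7), $\operatorname{Var}p=o(1)$. With (9) and (10), this gives

$$\mathrm ED^2=1/\mu+o(x^2+1/\mu),\qquad\mathrm E[xpD]=o(x^2+1/\mu),\qquad r=o(x^2+1/\mu).$$

Selection does not depend on the signs of the vectors $\mathbf z_{l\perp}$. The cross terms in $q^2$ therefore have mean zero, and $\mathrm Eq^2=\mu^{-1}\mathrm E\langle\xi^2\|\mathbf z_\perp\|^2\rangle=(1+o(1))N/\mu$. Since $\mu x^2=O(\sigma^{*2})$, the result for $\beta=1$ is

$$n\mathrm E\Delta=-\tfrac12-\tfrac12\sigma^{*2}+o(1+\sigma^{*2}),\qquad n\mathrm E\Delta^2=1+o(1+\sigma^{*2}).\tag{17}$$

## 3 Slow Adaptation

For $\beta<1$, the drift pushes $x$ upwards unless $x$ is very small. A collapse requires a long run of atypical generations. Their cost is computed in Sec. 3.1. The two halves of part (a) follow in Secs. 3.2 and 3.3, using exponential potentials in the manner of [Haj82].

### 3.1 Exponential Moments

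Since $-1<(\ln\Phi)''<0$ and $m^2\le v$, the function (2) satisfies

$$\Lambda_x(0)=0,\qquad\Lambda_x'(0)=-cm,\qquad0<v-m^2/2\le\Lambda_x''\le v.$$

It has a unique positive zero, which is smooth in $x$ and obeys

$$\frac{2cm}v\le\theta(x)\le\frac{2cm}{v-m^2/2}.\tag{18}$$

Thus $0<I(\beta)<\infty$. For the default value $\tau=1/\sqrt{2N}$, the lower bound integrates to $\sqrt{\pi/2}$, and $m^2/v<0.086$. Hence $1.25<I(\frac12)<1.31$.

Let $\Psi$ be a fixed $C^2$ function, $V(x)=\exp(-\mu\sqrt N\,\Psi(\ln x))$ and $\theta=\Psi'(\ln x)$. The claim is that, uniformly for $x$ in compact subsets of $(0,\infty)$,

$$\frac1\mu\ln\mathrm E\Big[\frac{V(x')}{V(x)};\mathcal G\Big]\to\Lambda_x(\theta).\tag{19}$$

Set $U=\sqrt\beta\eta-xz_1$, a centered normal variable with variance $v$. On $\mathcal G$, (12) gives

$$\ln\frac{V(x')}{V(x)}=-\theta\mu\langle U\rangle+O(\mu L^2/\sqrt N).$$

The error is $o(\mu)$ if $L\le N^{1/8}$. On $\mathcal G$ the left side is $O(\mu L)$, and so is $\theta\mu\langle U\rangle$ everywhere. By (4), $\mathrm E[e^{C\mu L};L>N^{1/8}]\le\exp(-\kappa\mu N^{1/4})$. It remains to evaluate $\mathrm Ee^{-\theta\mu\langle U\rangle}$.

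Tilting by $e^{-\theta U}$ shifts $(\eta,z_1)$ by $(-\theta\sqrt\beta,\theta x)$. Let $G$ and $\tilde G$ be the distribution functions of $F/\rho$ before and after this shift. Summing over the possible selected sets gives

$$\mathrm Ee^{-\theta\mu\langle U\rangle}=\binom{2\mu}\mu e^{\mu v\theta^2/2}\int\mu\,\tilde G^{\mu-1}(1-G)^\mu\,d\tilde G.$$

The integral is the probability that $\mu$ samples from $\tilde G$ all lie below $\mu$ samples from $G$. It lies between $P_*^\mu$ and $\mu P_*^{\mu-1}$, where $P_*=\sup_t\tilde G(t)(1-G(t))$.

By the central limit theorem of Sec. 2.3, $G(t)\to\Phi(t)$ and $\tilde G(t)\to\Phi(t-\theta m)$ uniformly in $t$. Since $\Phi$ is log-concave, $P_*\to\Phi(-\theta m/2)^2$. This proves (19).

### 3.2 Lower Bound on the Progress

Fix $0<\delta<1$ and $0<x_-<x_0<x_+$, and choose

$$\Psi(\ln x)=(1-\delta)\int_{x_-}^x\theta(y)\frac{dy}y.$$

Then $V$ is decreasing and $V(x_-)=1$. By (19), $\mathrm E[V(x');\mathcal G]\le e^{-\kappa\mu}V(x)$ on $[x_-,2x_+]$. For $x>2x_+$, one has on $\mathcal G$

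$$1/x'\le(1/x+2L/\sqrt N)/|A|\le1/x_+.$$

For all $x\ge x_-$, it follows that

$$\mathrm E[V(x');\mathcal G]\le e^{-\kappa\mu}V(x)+V(x_+).$$

Let $T$ be the first generation by which $x_g<x_-$ has occurred or $\mathcal G$ has failed. Iterating the last inequality, and using $V\ge1$ below $x_-$, gives

$$\mathrm P(T\le t)\le2e^{-\kappa\mu}+2tV(x_+)+t\,\mathrm P(\mathcal G^c).$$

This tends to zero for $t=\lceil V(x_+)^{-(1-\delta)}\rceil$.

On $\{T>t\}$, one has $R_\infty\le\sqrt N\sigma_t/x_-+\|\mathbf y_\infty-\mathbf y_t\|$. By (16),

$$\mathrm E\big[\sqrt{R_\infty/R_0};T>t\big]\le Cne^{-\kappa t/n}.$$

Hence $\ln(R_0/R_\infty)\ge\kappa t/n$ with probability tending to one. In that case

$$\frac{\ln\ln(R_0/R_\infty)}{\mu\sqrt N}\ge(1-\delta)^2\int_{x_-}^{x_+}\theta(x)\frac{dx}x-o(1).$$

Letting $\delta\to0$, $x_-\to0$ and $x_+\to\infty$ proves the lower bound in (a).

### 3.3 Upper Bound on the Progress

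Let $\Gamma=\sum_{g\ge0}\min(x_g,1)$. By (6),

$$\mathrm E\sum_gh_g^-\le C\mu\,\mathrm E\Gamma.\tag{20}$$

To bound $\mathrm E\Gamma$, a collapse from an arbitrary state is constructed in three steps. Fix $\delta>0$ and $0<x_-\le\frac14\le x_+$.

**Step 1: down to $x_+$.** With probability at least $e^{-C\mu}$, all offspring have $z_1\ge1$ and $-1\le\eta\le0$. Then $0<A\le1$ and $H\ge1+sA$, so that $1/x'\ge1/x+N^{-1/2}$. From any state, $(0,x_+]$ is therefore reached within $\lceil\sqrt N/x_+\rceil$ generations with probability at least $\exp(-C\mu\lceil\sqrt N/x_+\rceil)$. The constant $C$ is absolute.

**Step 2: from $x_+$ to $x_-$.** Define $V$ as in Sec. 3.2, with $1+\delta$ in place of $1-\delta$. By (19), $\mathrm E[V(x');\mathcal G]\ge e^{\kappa\mu}V(x)$ on $[x_-,2x_+]$.

Start in $[x_-,x_+]$, and let $T$ be the exit time from $[x_-,2x_+]$. The process $e^{-\kappa\mu g}V(x_g)$, set to zero once $\mathcal G$ fails and stopped at $T$, is a submartingale. On $\mathcal G$, a step across $x_-$ ends at a value $V\le e^{o(\mu\sqrt N)}$. Evaluation at $g=N$ gives

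$$V(x_+)\le e^{-\kappa\mu N}+V(2x_+)+e^{o(\mu\sqrt N)}\,\mathrm P(T\le N,\ x_T<x_-).$$

The first two terms on the right are $o(V(x_+))$. Hence the chain falls below $x_-$ within $N$ generations with probability at least $\exp(-((1+\delta)I(\beta)+o(1))\mu\sqrt N)$.

**Step 3: below $x_-$.** Start at a state $x\le x_-$, and let $T$ be the first generation with $x_g>4x_-$. Define a law $Q$ under which, before $T$, the factors $\xi_l$ are drawn from $\mathcal N(1-2s,(1-2s)^2\tau^2)$. This amounts to multiplying $\sigma$ by $1-2s$ before the generation. The relative entropy of one such generation with respect to the original law is at most $C\mu x^2$.

By (13)–(15) and $c<1$, the original chain satisfies $\mathrm Ee^{\Delta/2}\le1+s/2-\kappa/n$ for $x\le1$. Hence

$$\mathrm E_Q\sqrt{x'/x}\le1-s/2-\kappa/n.$$

The supermartingale $\sqrt{x_{g\wedge T}}$ gives $Q(T<\infty)\le\frac12$ and

$$\mathrm E_Q\sum_{g<T}\sqrt{x_g}\,\Big(\frac{s_g}2+\frac\kappa n\Big)\le\sqrt{x_-}.$$

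This has two consequences. First, $Q(\Gamma\le Cn)\ge\frac14$ for a suitable $C$. Second, $\mathrm E_Q\sum_{g<T}x_g^2\le4x_-\sqrt N$, so the total relative entropy satisfies $\mathrm{KL}(Q\|\mathrm P)\le Cx_-\mu\sqrt N$. These constants do not depend on $x_-$.

Every event $\mathcal A$ satisfies the entropy inequality $\mathrm{KL}(Q\|\mathrm P)\ge Q(\mathcal A)\ln(1/\mathrm P(\mathcal A))-\ln2$. Therefore

$$\mathrm P(\Gamma\le Cn)\ge\tfrac1{16}\exp(-Cx_-\mu\sqrt N).$$

**Combination.** By the strong Markov property, from every state $\mathrm P(\Gamma\le Cn)\ge\omega$, where

$$\omega=\exp\Big(-\mu\sqrt N\big[(1+\delta)I(\beta)+Cx_-+C/x_++o(1)\big]\Big).$$

The terms of $\Gamma$ are at most one. Restarting whenever the sum has grown by more than $Cn$ gives $\mathrm P(\Gamma>j(Cn+1))\le(1-\omega)^j$. Hence $\mathrm E\Gamma\le(Cn+1)/\omega$.

Since $\ln(R_0/R_\infty)\le\sum_gh_g^-$, (20) and Markov's inequality prove the upper bound in (a), after letting $\delta\to0$, $x_-\to0$ and $x_+\to\infty$. This completes part (a).

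Steps 1 and 3 do not use $\beta<1$, and Step 2 is not needed if $x_-=x_+=\frac14$. Thus $\mathrm E\Gamma<\infty$ for every $\beta>0$. By (20), $R_\infty>0$ almost surely, which completes the first assertion of the Theorem.

## 4 Fast Adaptation

For $\beta\ge1$, no barrier separates the initial state from the collapse. A run consists of a descent, followed by a phase in which drift and fluctuations are comparable. Both cases are treated together by setting

$$(k,X,\alpha)=\begin{cases}(1,\ \mu\sigma^*,\ c(\beta-1)),&\beta>1,\\(2,\ \sigma^*,\ \frac12),&\beta=1,\ \mu=O(N).\end{cases}$$

Then $s=\mu^{k-1}X/n$ and $X_0\to\infty$. Equations (13), (14) and (17) take the form

$$n\mathrm E\Delta=-\tfrac\beta2-\alpha X^k\rho^{k-2}+o(1+X^k),\qquad n\mathrm E\Delta^2=\beta+o(1+X^k).\tag{21}$$

With (15), one obtains for $x\le\bar x$

$$\mathrm E\Delta\le-\frac{\kappa(1+X^k)}n,\qquad\mathrm Ee^{\Delta/2}\le1-\frac{\kappa(1+X^k)}n.\tag{22}$$

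In particular, $\sqrt{x_g}$ is a supermartingale until it exceeds $\sqrt{\bar x}$. This happens with probability at most $\sqrt{x_0/\bar x}$. All sums below are stopped at that time, and statements about convergence in probability disregard that event.

Fix a level $\ell\ge1$, and let $T$ be the first generation with $X_g\le\ell$. The limits are taken in the order $N\to\infty$, $\ell\to\infty$, $\bar x\to\infty$.

### 4.1 Descent

Before $T$, the truncations in the potentials $\min(1/X,2/\ell)$ and $\ln\max(X,\ell/2)$ are inactive on $\mathcal G$. By (22) and $e^{-\Delta}\ge1-\Delta$, the first potential increases in expectation by at least $\kappa X^{k-1}/n$ per generation. The second decreases by at least $\kappa X^k/n$. Therefore

$$\frac1n\,\mathrm E\sum_{g<T}X_g^{k-1}\le\frac C\ell,\qquad\frac1n\,\mathrm E\sum_{g<T}X_g^k=O(\ln N).\tag{23}$$

The expected duration of the descent is at most $Cn$. Thus $\mathcal G$ holds throughout with probability tending to one, and $X_T\to\ell$ in probability.

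For $\beta=1$, (6) and (23) give

$$\frac1\mu\,\mathrm E\sum_{g<T}|h_g|\le\frac C\ell.\tag{24}$$

For $\beta>1$, the definition of $\Delta$ gives the identity

$$(\beta-1)\ln\frac{R_0}{R_T}=\ln\frac{X_0}{X_T}+\sum_{g<T}(a_g-\beta h_g).\tag{25}$$

Here relation (3) takes effect. By (13) and (14), the gain $\phi$ cancels from the conditional mean of $a-\beta h$. This mean and the conditional second moment are both $O((1+X/\sqrt N)/n)$. Splitting the sum into drift and martingale and using (23), its expected absolute value is at most $C\ell^{-1/2}+o(1)$.

### 4.2 Collapse

The diffusion approximation for Markov chains is used in the following form [EK86, Ch. 7, Cor. 4.2]. Suppose that $n$ times the first two moments of the increment, truncated at one, converge locally uniformly to the continuous coefficients of a stochastic differential equation with a unique non-exploding solution. Suppose also that $n\mathrm P(|\Delta|>\varepsilon)\to0$ locally uniformly for each $\varepsilon>0$. If the initial values converge, then the chain accelerated by $n$ converges weakly to that solution.

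For $X$ in a compact subset of $(0,\infty)$, one has $x\to0$ and $\rho\to1$. The conditions hold by (21) and the bounds on $\mathcal G$. Hence $X_{T+\lfloor nt\rfloor}$ converges weakly to the process $Z_t$ given by

$$d\ln Z_t=-\alpha Z_t^k\,dt+dW_t,\qquad W_t=\sqrt\beta B_t-\tfrac\beta2t,\qquad Z_0=\ell.$$

This equation has the global solution

$$Z_t^k=\frac{e^{kW_t}}{\ell^{-k}+k\alpha\int_0^te^{kW_u}du}.\tag{26}$$

On the same compact sets, (13) shows that $-\mu^{1-k}h$ has mean $(c+o(1))X/n$ and second moment $O(n^{-2})$. Its sum over $T\le g<T+nt$ therefore converges in distribution to $c\int_0^tZ_u\,du$.

The remaining generations are controlled by (22). It gives $\mathrm E\sqrt{X_{T+\lceil nt\rceil}}\le\sqrt\ell\,e^{-\kappa t}$ for the chain killed above $\bar x$. Using (6), the inequality $X\le\sqrt X(1+X^k)$, and (22) once more, one gets

$$\mu^{1-k}\,\mathrm E\sum_{g\ge T+nt}|h_g|\le\frac Cn\,\mathrm E\sum_{g\ge T+nt}X_g\le C\sqrt\ell\,e^{-\kappa t}.$$

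Letting $t\to\infty$ yields

$$\mu^{1-k}\ln\frac{R_T}{R_\infty}\Rightarrow c\int_0^\infty Z_t\,dt.\tag{27}$$

### 4.3 Limit Laws

**The case $\beta>1$.** Integrating (26) gives

$$(\beta-1)\,c\int_0^\infty Z_t\,dt=\ln\Big(1+\alpha\ell\int_0^\infty e^{W_t}dt\Big).$$

Dufresne's identity [Duf90] states that $\int_0^\infty e^{2(B_t-t)}dt$ has the law of $1/(2\mathcal E)$. By Brownian scaling, $\int_0^\infty e^{W_t}dt$ has the law of $2/(\beta\mathcal E)$. Adding (25) and $\beta-1$ times (27), and letting $\ell\to\infty$, one obtains

$$(\beta-1)\ln\frac{R_0}{R_\infty}-\ln X_0\Rightarrow\ln\frac{2\alpha}{\beta\mathcal E}.$$

With $X_0=\mu\sigma_0^*$ and $\alpha=c(\beta-1)$, this is part (c).

**The case $\beta=1$.** Now $k\alpha=1$. By (26), the right side of (27) increases to $\mathcal Y$ as $\ell\to\infty$. Together with (24), this proves the convergence in part (b).

It remains to compute the mean. Itô's formula gives $dZ=-\frac12Z^3dt+Z\,dB$. Define $M$ by $M(0)=0$ and

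$$M'(y)=e^{y^2/2}\int_y^\infty\frac2ze^{-z^2/2}dz=\int_1^\infty\frac2ue^{-(u^2-1)y^2/2}du.$$

Then $M''-yM'=-2/y$, and $yM'(y)$ is bounded. Hence $M(Z_t)+\int_0^tZ_u\,du$ is a martingale. Furthermore,

$$M(\infty)=\sqrt{2\pi}\int_1^\infty\frac{du}{u\sqrt{u^2-1}}=\frac\pi2\sqrt{2\pi}.$$

Since $Z_t\to0$ by (26), it follows that $\mathrm E\int_0^\infty Z_t\,dt=M(\ell)$. Monotone convergence gives $\mathrm E[\mathcal Y]=cM(\infty)=\pi$. This completes the proof of the Theorem. $\blacksquare$

## 5 Conclusion

The final accuracy of the $(\mu/\mu_I,2\mu)$-ES with normal mutation strength sampling was determined on the sphere. The value $\tau=1/\sqrt N$, at which the steady-state prediction of [OB24b] vanishes, is a sharp threshold of the actual algorithm. The benefit of a larger population differs greatly between the three regimes:

| Learning parameter | Total progress $\ln(R_0/R_\infty)$ |
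|---|---|
| $N\tau^2=\beta<1$ | $\exp\big((I(\beta)+o(1))\,\mu\sqrt N\big)$ |
| $N\tau^2=1$, $\mu=O(N)$ | approximately $\mu\mathcal Y$, with $\mathrm E[\mathcal Y]=\pi$ |
| $N\tau^2=\beta>1$ | $\ln(\mu\sigma_0^*)/(\beta-1)+O(1)$ in probability |

At the default $\tau=1/\sqrt{2N}$, the collapse lies far beyond any accuracy of practical interest. At the threshold, each additional parent contributes $\pi/\ln10\approx1.36$ decimal digits on average under the limit law. At $\tau=\sqrt{2/N}$, doubling the population only halves the final distance.

The results are asymptotic and assume $\mu\ge N$, so they do not give numerical predictions for the experiment with $\mu=10$ and $N=100$ in [OB24b]. The critical case with $\mu\gg N$ remains open, as does the width of the transition around $N\tau^2=1$. Both require a finer expansion of the remainder in (3).
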